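\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\viol}{\mathrm{viol}}

\title{On the Computational Complexity of Reinforcement Learning\\ with Neural Network Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for reinforcement learning with neural networks usually leave the cost of fitting the network unbounded, or control it through Gaussian inputs, well-conditioned weights or a kernel approximation. We show that a generative model makes these restrictions unnecessary. Suppose that the Q-function of every policy is close to a sum of networks of any depth, each having a bounded number of first-layer units. This includes two-layer networks of any width. Then, for an arbitrary sampling distribution, a polynomial-time algorithm competes with every policy that the distribution covers. We also show that it is not enough for the optimal Q-function to be a network. Under the learning with errors assumption, no polynomial-time algorithm succeeds even if $Q^*$ is exactly a two-layer ReLU network, the generative model accepts every state, and every transition is covered. On these instances polynomially many samples suffice, and the corresponding regression problem is solvable in polynomial time.
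\end{abstract}

\section{Introduction}

Value-based reinforcement learning in a large state space repeatedly fits a neural network to estimates of future reward. The number of samples needed for such a fit is well studied. Much less is known about the time it takes, because the fit is a non-convex problem. A global convergence theorem gives an efficient algorithm only when this cost is bounded too.

Gaur, Agarwal and Aggarwal \cite{gaur} address this difficulty for two-layer ReLU networks, with a generative model on the unit cube and a general sampling distribution. They replace each fit by a convex program over activation patterns. There are exponentially many patterns, so their algorithm samples a few, and the resulting error enters the final bound as an assumed constant. They ask how this error can be controlled, whether more than two layers can be handled, and whether the generative model is needed. Behind these questions is a more basic one: \emph{when can reinforcement learning with a neural Q-function be done in polynomial time?}

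In this paper, we show that the answer depends on which Q-functions are networks.
\begin{itemize}
\item \textbf{If the Q-functions of all policies are networks, polynomial time suffices} (Theorem~\ref{thm:rl}). The sampling distribution is arbitrary and only has to cover the policy with which we compete. The width may exceed the dimension, the activations may be unknown, and the weights need no rank, separation or genericity condition. The result also holds for sums of networks of any depth with boundedly many first-layer units each.
\item \textbf{If only $Q^*$ is a network, polynomial time does not suffice}, under a standard cryptographic assumption (Theorem~\ref{thm:hard}). This holds for two layers and two actions, and under the coverage condition for which Xie and Jiang \cite{bvft} proved that realizability of $Q^*$ is statistically sufficient. In layered MDPs, an action gap restores tractability (Theorem~\ref{thm:gap}).
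\end{itemize}

Both conclusions rest on a new result in supervised learning: these networks can be learned from noisy value queries in polynomial time under \emph{every} input distribution (Theorem~\ref{thm:fit}). This theorem drives the algorithm. It also shows that the lower bound comes from the sequential nature of the problem, since the one-step problem is easy. The learner never searches for weights or activation patterns. It queries states made of the first coordinates of one sampled state and the last coordinates of another, and it predicts by solving a linear program on the resulting table. The polynomials have high degree, and we do not attempt to reach the sample complexity $\epsilon^{-2}$.

\section{Related Works}

\subsection{Fitted Q-Iteration and Policy Iteration}

Finite-sample analyses of fitted Q-iteration assume that the function class is nearly closed under Bellman backups and that the data cover all policies \cite{munos,chenjiang}. Xie and Jiang \cite{bvft} removed the closure assumption under a stronger form of coverage, with an algorithm that enumerates the class. Reweighted regression has recently been proposed for the same purpose \cite{laan}. Methods based on rollouts need to cover only the comparator policy \cite{kl,psdp}. Our outer loop is the soft policy iteration of \cite{evendar,politex,agarwal}, and we use its standard analysis. The use of an action gap in backward induction follows \cite{du}.

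\subsection{Neural Networks in Reinforcement Learning}

Existing guarantees assume an exact minimizer of the training loss \cite{fan,long}, work in the kernel regime \cite{cai,xugu}, or concern mean-field dynamics \cite{settai}. The closest efficient algorithms are those of Huang et al.\ \cite{huang}, who use a generative model to recover well-conditioned two-layer networks from Gaussian queries. Appendix~\ref{app:compare} compares our results with \cite{gaur} and \cite{huang}.

Computational lower bounds are known for linear $Q^*$ without coverage \cite{kane}. Golowich, Moitra and Rohatgi \cite{gmr} separate exploration from regression in block MDPs. In our lower bound the agent is given an exploratory distribution and a generative model.

\subsection{Learning Neural Networks from Queries}

From random examples alone, distribution-free learning of shallow networks is cryptographically hard \cite{ks,dv}. Two-layer networks can be learned from exact queries under the Gaussian distribution \cite{ckm}, or in general position \cite{dg}. Queries also help with agnostic learning of multi-index models under the Gaussian distribution \cite{dkktz}. General deep networks remain hard even with queries \cite{cgkm}.

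Tables indexed by prefixes and suffixes come from the exact learning of multiplicity automata \cite{beimel} and from tensor-train cross approximation \cite{tt}. Convex programs with bounded coefficients were used to stop errors from compounding in low-rank language models by Liu and Moitra \cite{lm} and by Golowich, Liu and Shetty \cite{gls}. Our linear program is closest to the latter. What we add is the reduction of Lipschitz networks to this setting by smoothing, with a guarantee under an arbitrary distribution.

Our lower bound uses signatures to make queries useless, an idea of Angluin and Kharitonov \cite{ak}. It also uses the shallowness of lattice decryption, as in \cite{ks}. By Theorem~\ref{thm:fit}, these ideas cannot by themselves give hardness for real-valued two-layer networks. The new ingredient is a sequence of stages, each of which hides the answers to queries about the previous one.

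\section{Problem Setup}

We consider a discounted MDP with state space $[0,1]^d$, a finite action set $\cA$ with $|\cA|\ge2$, transition kernel $P$, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. The value functions of a stationary policy $\pi$ are $V^\pi$ and $Q^\pi$, and the optimal ones are $V^*$ and $Q^*$. For an initial distribution $\mu$, put $V^\pi(\mu)=\E_{s\sim\mu}V^\pi(s)$ and
\[
d^\pi_\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t\in\cdot\mid s_0\sim\mu,\ \pi).
\]

\begin{definition}[Network class]
Let $m\ge1$, $1\le k\le d$ and $L\ge1$. The class $\cN(m,k,L)$ consists of the functions
\[
f(x)=\sum_{i=1}^m g_i(W_ix),\qquad W_i\in\RR^{k\times d},\quad g_i:\RR^k\to\RR,
\]
for which each branch $x\mapsto g_i(W_ix)$ is $L_i$-Lipschitz on Euclidean $\RR^d$, with $\sum_iL_i\le L$.
\end{definition}

A two-layer network $\sum_i a_i\sigma(w_i^\top x+b_i)$ with a $1$-Lipschitz activation belongs to $\cN(m,1,L)$ whenever $\sum_i|a_i|\|w_i\|_2\le L$. For general $k$, each $g_i$ may be a network of any depth and width. Such parallel architectures are also the setting of the convex reformulations of deep networks in \cite{ergen}. The algorithm knows $m$, $k$ and $L$, and nothing else about the branches.

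A \emph{value oracle} for $Q:[0,1]^d\to[0,H]$ returns, on input $x$, an independent random number in $[0,H]$ with mean $Q(x)$. A generative model provides a value oracle for $Q^\pi(\cdot,a)$ as follows. Draw $\tau\ge0$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$, start at $(x,a)$, follow $\pi$, and return $H$ times the reward at time $\tau$. We call this the \emph{rollout oracle}. It uses $H$ transitions in expectation.

In the upper bounds, an arithmetic operation, an elementary function, a random draw or a simulator call costs one step. All linear programs will have integer data after scaling, so they are solvable in polynomial time.

\section{Proposed Algorithm}

Algorithm~\ref{alg:outer} alternates between fitting the Q-function of the current policy and making an exponential-weights update. Each fit is done by Algorithm~\ref{alg:fit}.

\begin{algorithm}[ht]
\caption{Fitted soft policy iteration}\label{alg:outer}
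\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\epsilon\in(0,1]$, coverage level $C\ge1$, sampling distribution $\nu$
\STATE Set $\epsilon'=\frac{\epsilon}{8CH}$, $\ \delta=\frac{\epsilon'}{|\cA|H}$, $\ T=\lceil 2H^4\epsilon^{-2}\log|\cA|\rceil$, $\ \omega=H^{-1}\sqrt{8\log|\cA|/T}$
\FOR{$t=1,\dots,T$}
\STATE Let $\pi_t(a\mid s)\propto\exp\big(\omega\sum_{t'<t}\hat Q_{t'}(s,a)\big)$
\STATE For each $a$, obtain $\hat Q_t(\cdot,a)$ from Algorithm~\ref{alg:fit} with $(\epsilon',\delta)$ and the rollout oracle for $Q^{\pi_t}(\cdot,a)$
\ENDFOR
\STATE \textbf{Output:} $\hat\pi=\pi_t$ for a uniformly random $t\in\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

When Algorithm~\ref{alg:fit} is called with accuracy $\epsilon\in(0,1]$ and confidence $\delta\in(0,1)$, it uses
\begin{equation}\label{eq:par}
B=\Big\lceil\frac{4L\sqrt d}{\epsilon}\Big\rceil,\qquad
R=\Big\lceil\sqrt{m(10dBD^2)^k}\,\Big\rceil,\qquad
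\eta=\frac{\epsilon}{112\,dR^2},\qquad
\rho=\frac1{B\sqrt{2D}},
\end{equation}
where $D$ is the least positive integer for which $dL2^{-D}\le\eta$. It also uses
\[
n=\lceil4dR^4/\delta\rceil,\qquad n'=\lceil H^2\eta^{-2}\log(4dBn^2/\delta)\rceil .
\]
Taking logarithms shows that $D=O(k\log(2dmL/\epsilon))$. Since $\log^{2k}m\le(2k)!\,m$ and $k\le d$, it follows that
\begin{equation}\label{eq:size}
R^2\le m^2(2dL/\epsilon)^{O(k)}.
\end{equation}
We write $\eta(\epsilon)$ for the number $\eta$ in \eqref{eq:par}. It does not depend on $\delta$.

Let $\Sigma=\{1/B,\dots,(B-1)/B\}$, and let $\bar x$ be a nearest point of $\Sigma^d$ to $x$, with ties broken by a fixed rule. We write $x_{\le j}$, $x_{<j}$ and $x_{>j}$ for the corresponding blocks of coordinates, and $\Pi$ for the Euclidean projection onto $[0,1]^d$.

\begin{algorithm}[ht]
\caption{Q-function estimation from spliced states}\label{alg:fit}
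\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon$, $\delta$, sampling distribution $\nu$, a value oracle
\STATE Draw $n$ independent states from $\nu$ and round them to \emph{anchors} $z^1,\dots,z^n\in\Sigma^d$
\FOR{each point $y=(z^i_{<j},\sigma,z^l_{>j})$ with $i,l\le n$, $\ 1\le j\le d$, $\ \sigma\in\Sigma$}
\STATE Query the oracle at $\Pi(y+\rho\zeta)$ for $n'$ independent standard Gaussian vectors $\zeta$
\STATE Store the average, rounded to the nearest multiple of $\eta$, as $\hat F(y)$
\ENDFOR
\STATE \textbf{Output:} the function $\hat Q$ determined by this table through \eqref{eq:lp} and \eqref{eq:pred}
\end{algorithmic}
\end{algorithm}

To evaluate $\hat Q$ at $x\in\Sigma^d$, fix $c_0=(1,0,\dots,0)\in\RR^n$ and look for $c_1,\dots,c_d\in\RR^n$ such that, for all $1\le j\le d$ and $l\le n$,
\begin{equation}\label{eq:lp}
\|c_j\|_1\le R,\qquad
\Big|\sum_{i}c_{j-1,i}\,\hat F(z^i_{<j},x_j,z^l_{>j})-\sum_ic_{j,i}\,\hat F(z^i_{\le j},z^l_{>j})\Big|\le12R\eta .
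\end{equation}
After division of the second constraint by $\eta$, this is a linear program with integer data. A fixed deterministic solver returns a solution if there is one, and we set
\begin{equation}\label{eq:pred}
\hat Q(x)=\sum_ic_{d,i}\,\hat F(z^i),\quad\text{clipped to }[0,H].
\end{equation}
If there is no solution we set $\hat Q(x)=0$. Off the grid we set $\hat Q(x)=\hat Q(\bar x)$.

The vector $c_j$ describes the first $j$ coordinates of $x$ as a signed mixture of anchors. The constraints say that consecutive descriptions agree on all stored suffixes. Evaluating $\hat Q$ uses only the table. In particular, evaluating $\pi_t$ takes at most $T|\cA|$ linear programs and no simulator calls.

\section{Error Characterization}

Fix one call of Algorithm~\ref{alg:fit}, with target $Q$. Let $f\in\cN(m,k,L)$ be an approximation of $Q$, and let
\[
F(y)=\E f(y+\rho\zeta)
\]
be its Gaussian smoothing. We distinguish four errors.

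\begin{definition}
The \emph{approximation error} is $e_1=\sup_{x\in[0,1]^d}|Q(x)-f(x)|$. The \emph{smoothing error} is $e_2=\sup_{x\in[0,1]^d}|f(x)-F(\bar x)|$. The \emph{sampling error} is $e_3=\max_y|\hat F(y)-F(y)|$, where $y$ ranges over the table. The \emph{interpolation error} at $x\in\Sigma^d$ is
\[
e_4(x)=\Big|F(x)-\sum_ic_{d,i}\hat F(z^i)\Big|,
\]
where $c$ is the computed solution of \eqref{eq:lp}. It is infinite if there is no solution.
\end{definition}

Clipping cannot increase the distance to $Q(x)$, so
\begin{equation}\label{eq:split}
|\hat Q(x)-Q(x)|\le e_1+e_2+e_4(\bar x).
\end{equation}
The sampling error enters through $e_4$, where it is multiplied by a rank. The smoothing error is paid only once. This is why we smooth inside the queries: $F$ can be approximated to an accuracy much finer than the inverse of the rank required, which need not be true of $f$.

\section{Assumptions}

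\begin{assump}[Access]\label{as:gen}
For every $(s,a)\in[0,1]^d\times\cA$ we can draw an independent reward and next state. We can also draw independent states from a distribution $\nu$ on $[0,1]^d$.
\end{assump}

This is the access model of \cite{gaur}. The distribution $\nu$ may be discrete, singular or strongly correlated. The freedom to choose query states cannot be dropped, because for $\gamma=0$ the problem would become learning from random examples \cite{ks,dv}.

\begin{assump}[Realizability for all policies]\label{as:real}
For every stationary policy $\pi$ and action $a$, some $f\in\cN(m,k,L)$ satisfies $\sup_s|Q^\pi(s,a)-f(s)|\le\epsilon_{bias}$.
\end{assump}

All weights of $f$ may depend on $\pi$ and $a$. Since $Q^\pi=r+\gamma PV^\pi$, where $r$ is the mean reward, the assumption follows if $r+\gamma Pv$ is approximable for every $v:[0,1]^d\to[0,H]$. One example is a low-rank MDP whose unknown features are networks. Another has network rewards and a kernel $\frac1m\sum_iP_i(\cdot\mid W_is,a)$, with each $P_i$ Lipschitz in total variation. Such a kernel can have infinite rank.

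The last assumption is used only for the lower bound.

\begin{assump}[Learning with errors \cite{regev}]\label{as:lwe}
There are a modulus $100\le q\le\poly(\lambda)$ and an efficiently samplable integer noise $e$ with $|e|\le q/10$ for which the following holds. For a uniform secret $\mathbf s\in\mathbb Z_q^\lambda$, polynomial-size circuits cannot distinguish polynomially many samples $(\mathbf u,\langle\mathbf u,\mathbf s\rangle+e\bmod q)$, with fresh uniform $\mathbf u$ and fresh $e$, from uniform samples, except with advantage $\lambda^{-\omega(1)}$.
\end{assump}

\section{Supporting Lemmas}

The following lemmas bound the errors of a single fit. Their full proofs are in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:rank}
We have $e_2\le\epsilon/2$. Moreover, for each $1\le j\le d$ there are maps $u_j:\Sigma^j\to\RR^{R^2}$ and $v_j:\Sigma^{d-j}\to\RR^{R^2}$ such that
\[
|F(p,s)-\langle u_j(p),v_j(s)\rangle|\le\eta\qquad\text{for all }p\in\Sigma^j,\ s\in\Sigma^{d-j}.
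\]
\end{lemma}

\noindent\textit{Proof Sketch:} A prefix affects each branch through $k$ numbers. We expand the smoothed branch around a grid of values of these numbers.

\begin{lemma}\label{lem:table}
If $e_1\le\eta$, then $e_3\le4\eta$ with probability at least $1-\delta/2$.
\end{lemma}

\noindent\textit{Proof Sketch:} The projection onto the cube has an exponentially small effect, and Hoeffding's inequality controls the averages.

\medskip
Call $x\in\Sigma^d$ \emph{spanned} if, for each $1\le j\le d$, there are $\alpha_j,\beta_j\in\RR^n$ of $\ell_1$ norm at most $R$ with
\[
u_j(x_{\le j})=\sum_i\alpha_{j,i}\,u_j(z^i_{\le j}),\qquad v_j(x_{>j})=\sum_l\beta_{j,l}\,v_j(z^l_{>j}).
\]
The maps $u_j$ and $v_j$ are unknown to the algorithm and appear only in the analysis.

\begin{lemma}\label{lem:span}
If $x\sim\nu$ is independent of the anchors, then $\bar x$ is spanned with probability at least $1-\delta/2$.
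\end{lemma}

\noindent\textit{Proof Sketch:} Any finite set of vectors is spanned with small coefficients by a few of its members. By exchangeability, the test point is unlikely to be one of those few.

\begin{lemma}\label{lem:lp}
If $e_3\le4\eta$ and $x\in\Sigma^d$ is spanned, then \eqref{eq:lp} is feasible and $e_4(x)\le\epsilon/4$.
\end{lemma}

\noindent\textit{Proof Sketch:} The vectors $\alpha_j$ form a solution. For any solution, the error is a telescoping sum over the coordinates, and the vectors $\beta_j$ bound each term separately.

\section{Main Result}

We first state the guarantee for one fit.

\begin{thm}[Distribution-free learning]\label{thm:fit}
Let $\nu$ be any distribution on $[0,1]^d$. Suppose that $Q:[0,1]^d\to[0,H]$ is uniformly within $\eta(\epsilon)$ of a member of $\cN(m,k,L)$. Given samples from $\nu$ and a value oracle for $Q$, Algorithm~\ref{alg:fit} returns $\hat Q$ with
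\[
\Pr\big(|\hat Q(x)-Q(x)|>\epsilon\big)\le\delta,
\]
where the probability is over the algorithm and an independent $x\sim\nu$. The running time, the number of queries and the time to evaluate $\hat Q$ are at most $\poly(m,H,1/\delta)\,(2dL/\epsilon)^{O(k)}$.
\end{thm}

For each fixed $k$ the bound is polynomial in all other parameters. An exponential dependence on $k$ is unavoidable, since the class contains all $L$-Lipschitz functions of $k$ coordinates.

\begin{thm}[Polynomial-time reinforcement learning]\label{thm:rl}
Suppose that Assumptions~\ref{as:gen} and~\ref{as:real} hold with $\epsilon_{bias}\le\eta(\epsilon/(8CH))$. Algorithm~\ref{alg:outer} runs in expected time
\[
\poly(m,|\cA|)\,\Big(\frac{2dLCH}{\epsilon}\Big)^{O(k)}.
\]
For every initial distribution $\mu$ and stationary policy $\pi$ with $d^\pi_\mu\le C\nu$, its output satisfies
\[
\E\,V^{\hat\pi}(\mu)\ge V^\pi(\mu)-\epsilon .
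\]
In particular, $\hat\pi$ is $\epsilon$-optimal in expectation if $\nu$ covers one optimal policy in this sense.
\end{thm}

For two-layer networks, the condition on $\epsilon_{bias}$ allows accuracies down to $\tilde{\mathcal O}\big(CH\sqrt{md^{5/2}L\,\epsilon_{bias}}\big)$. There is no residual optimization error.

It is natural to hope that Assumption~\ref{as:real} is needed only for the optimal policy. The next theorem rules this out, even with much stronger coverage.

\begin{thm}[Realizability of $Q^*$ is not enough]\label{thm:hard}
Suppose that Assumption~\ref{as:lwe} holds. For all large $\lambda$ there is a distribution over MDPs on $[0,1]^d$ with two actions, each equipped with distributions $\mu$ and $\nu$, such that:
\begin{enumerate}
\item[(i)] $Q^*(\cdot,a)$ is exactly a two-layer ReLU network on the whole cube, and $V^*(\mu)\ge1/2$;
\item[(ii)] $\mu\le C\nu$, and $P(\cdot\mid s,a)\le C\nu$ for every $(s,a)$;
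\item[(iii)] $d$, $H$, $C$, the width and the magnitudes of all weights are at most $\poly(\lambda)$;
\item[(iv)] every probabilistic polynomial-time agent has expected return $\lambda^{-\omega(1)}$ from $\mu$, even if it has the access of Assumption~\ref{as:gen} both before and during the episode.
\end{enumerate}
\end{thm}

These instances are statistically easy. The support of $\nu$ is finite and closed under transitions, the rewards are deterministic, and $Q^*$ lies in a known class $\mathcal F$ of size $2^{\poly(\lambda)}$. By \cite[Theorem 2]{bvft}, $\poly(C,H,\log|\mathcal F|,1/\epsilon)$ transitions from $\nu$ with uniform actions suffice to find an $\epsilon$-optimal policy. By Theorem~\ref{thm:fit}, $Q^*$ could also be fitted in polynomial time from a value oracle. What is hard is to obtain its values from the MDP.

The instances have exponentially small action gaps. In layered MDPs this is necessary. Call an MDP \emph{layered} if its states are $\{1,\dots,N\}\times[0,1]^d$ together with an absorbing state of reward zero, and every transition increases the layer or is absorbed. The instances of Theorem~\ref{thm:hard} restrict to hard instances of this form, as noted in Appendix~\ref{app:hard}.

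\begin{thm}[Realizability of $Q^*$ with a gap]\label{thm:gap}
Consider a layered MDP with a generative model, and suppose that $Q^*((h,\cdot),a)\in\cN(m,k,L)$ for all $h$ and $a$. Suppose that we can sample distributions $\nu_h$ such that the restrictions of $\mu$ and of every $P(\cdot\mid s,a)$ to layer $h$ are at most $C\nu_h$. Suppose also that each $V^*(s)-Q^*(s,a)$ is either zero or at least a known $\Delta\in(0,1]$. Then a policy $\hat\pi$ with $V^{\hat\pi}(\mu)\ge V^*(\mu)-\epsilon$ can be found with probability at least $1-\delta$, in expected time $\poly(m,|\cA|,N,H,C,1/\epsilon,1/\delta)\,(2dL/\Delta)^{O(k)}$.
\end{thm}

We outline the proofs here. The details are in Appendices~\ref{app:upper} and~\ref{app:hard}.

\medskip\noindent\textbf{Upper Bounds:} Theorem~\ref{thm:fit} combines \eqref{eq:split} with the four lemmas. In Theorem~\ref{thm:rl}, every fit has a network as its target regardless of the errors of earlier fits, so errors are not amplified across iterations. In Theorem~\ref{thm:gap}, the gap makes the learned policy exactly optimal on most states. Its rollouts then approximate $Q^*$ within the tolerance of Theorem~\ref{thm:fit}.

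\medskip\noindent\textbf{Lower Bound:} A valid state is a signed encryption of its correct action, and a reward requires $\lambda$ correct actions in a row. A two-layer network cannot vanish on all invalid states, and its values there would reveal the key. It can, however, be slightly smaller there. We realize this smaller value as the probability of entering a second copy of the problem, which has new keys and a slightly smaller reward. Evaluating an invalid state then requires solving the second copy. After polynomially many copies the remaining reward is too small to observe.

\section{Conclusion and Future Work}

With a generative model, reinforcement learning takes polynomial time when the Q-functions of all policies are two-layer networks or sums of deep networks with narrow first layers. This holds for any sampling distribution that covers a good policy. When only $Q^*$ is a network, the problem is cryptographically hard although it is statistically easy.

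Several questions remain. Our estimator is not itself a network, it needs a simulator that accepts every point of the cube, and its sample complexity is far from optimal. Its running time depends on the width, and we do not know whether a bound on the norm alone would suffice for an arbitrary distribution. Finally, Theorem~\ref{thm:gap} uses the layered structure, and we leave open whether a gap helps in general discounted MDPs.

\appendix

\section{Comparison with Earlier Results}\label{app:compare}

The bound of \cite{gaur} contains a term $\epsilon_{|\tilde D|}$ for the unsampled activation patterns, as well as constants that are not bounded in terms of the dimension or the width. It therefore does not give polynomial running time for a prescribed accuracy. It also requires coverage of all sequences of policies, and approximability of every bounded function under every distribution. Theorem~\ref{thm:rl} has no such term, requires coverage of one policy and approximability of the functions $Q^\pi$ only, and allows more than two layers. On the other hand, its sample complexity is a much larger polynomial than the one stated in \cite{gaur}, and its dependence on the approximation error is worse.

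The two-layer results of \cite{huang} use tensor methods. They need a first layer of full row rank, and hence width at most the dimension, and they depend on its conditioning. Since they recover the weights, they need no coverage. For our class some coverage is necessary. The single neuron $x\mapsto\max(0,1-\|x-x^\circ\|_1)$, for an unknown vertex $x^\circ$ of the cube, can hide the only reward of an MDP from any polynomial number of queries.

\section{Supplementary Lemmas}

We use three published results.

\begin{lemma}[Kiefer--Wolfowitz; {\cite[Theorem 21.1]{ls}}]\label{lem:kw}
If $w_1,\dots,w_M$ span $\RR^r$, there is a probability vector $p$ with at most $r(r+1)/2$ nonzero entries such that $G=\sum_ip_iw_iw_i^\top$ is invertible and $w_l^\top G^{-1}w_l\le r$ for all $l$.
\end{lemma}

\begin{lemma}[Performance difference \cite{kl}]\label{lem:pd}
For stationary policies $\pi$ and $\pi'$,
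\[
V^\pi(\mu)-V^{\pi'}(\mu)=H\,\E_{s\sim d^\pi_\mu}\big\langle Q^{\pi'}(s,\cdot),\ \pi(\cdot\mid s)-\pi'(\cdot\mid s)\big\rangle .
\]
\end{lemma}

\begin{lemma}[Exponential weights; {\cite[Theorem 2.2]{cbl}}]\label{lem:hedge}
Let $g_1,\dots,g_T\in[0,H]^{\cA}$, and let $p_t\propto\exp(\omega\sum_{t'<t}g_{t'})$ with $\omega=H^{-1}\sqrt{8\log|\cA|/T}$. Then $\sum_t\langle g_t,p-p_t\rangle\le H\sqrt{T\log|\cA|/2}$ for every probability vector $p$.
\end{lemma}

\section{Proof of Theorems \ref{thm:fit}, \ref{thm:rl} and \ref{thm:gap}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
By Lemmas~\ref{lem:table} and~\ref{lem:span}, with probability at least $1-\delta$ we have $e_3\le4\eta$ and $\bar x$ is spanned. On this event, \eqref{eq:split} and Lemmas~\ref{lem:rank} and~\ref{lem:lp} give
\[
|\hat Q(x)-Q(x)|\le\eta+\epsilon/2+\epsilon/4\le\epsilon .
\]
The algorithm makes at most $dBn^2n'$ queries. Program \eqref{eq:lp} can be written with $O(dn)$ variables and constraints and with integer data of magnitude $O(R+H/\eta)$. The time bounds follow from \eqref{eq:size}.
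\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rl}]
Condition on the first $t-1$ iterations, so that $\pi_t$ is fixed. Theorem~\ref{thm:fit} applies to each $Q^{\pi_t}(\cdot,a)$. A union bound over the actions gives
\[
\E\,\E_{s\sim\nu}\max_a|\hat Q_t(s,a)-Q^{\pi_t}(s,a)|\le\epsilon'+|\cA|H\delta=2\epsilon' .
\]
Apply Lemma~\ref{lem:pd} to $\pi$ and $\pi_t$, and replace $Q^{\pi_t}$ by $\hat Q_t$. Since $d^\pi_\mu\le C\nu$, the replacement changes the expectation by at most $H\cdot2C\cdot2\epsilon'$. Now average over $t$ and apply Lemma~\ref{lem:hedge} at each state, with $g_t=\hat Q_t(s,\cdot)$. This gives
\[
V^\pi(\mu)-\E V^{\hat\pi}(\mu)\le H^2\sqrt{\frac{\log|\cA|}{2T}}+4CH\epsilon'\le\epsilon .
\]
There are $T|\cA|$ fits. Each query is a rollout of expected length $H$, and each step of a rollout solves at most $T|\cA|$ linear programs on stored tables. The time bound follows from Theorem~\ref{thm:fit}.
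\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\eta=\eta(\Delta/3)$ and $p=\min(\eta,\epsilon)/(CN^2H)$. We define a deterministic policy $\hat\pi$ on layers $h=N,\dots,1$ in turn. Call a state \emph{wrong} if $\hat\pi$ takes a suboptimal action there.

Suppose that the wrong states have $\nu_{h'}$-measure at most $p$ in every layer $h'>h$. Each transition then enters such a state with probability at most $CNp$. A trajectory that starts at any state and action in layer $h$, and then follows $\hat\pi$, meets one with probability at most $CN^2p$. Couple $\hat\pi$ with an optimal policy that agrees with it on the states that are not wrong. This shows that
\[
0\le Q^*-Q^{\hat\pi}\le HCN^2p\le\eta\qquad\text{everywhere on layer }h.
\]
Theorem~\ref{thm:fit} therefore applies to the rollout oracles of layer $h$. Use it for each action with distribution $\nu_h$, accuracy $\Delta/3$ and confidence $p\delta/(N|\cA|)$, and let $\hat\pi$ be greedy for the fitted functions.

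Wherever all the fits are accurate, they are within $\Delta/3+\eta<\Delta/2$ of $Q^*$, so the greedy action is optimal. The expected $\nu_h$-measure of the wrong states is thus at most $p\delta/N$. By Markov's inequality it exceeds $p$ with probability at most $\delta/N$. The induction succeeds in all layers with probability at least $1-\delta$. The same coupling, started from $\mu$, then gives $V^*(\mu)-V^{\hat\pi}(\mu)\le HCN^2p\le\epsilon$. The time bound follows from Theorem~\ref{thm:fit} and \eqref{eq:size}.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

In this appendix, \emph{negligible} means $\lambda^{-\omega(1)}$, and $u_+=\max(u,0)$. An agent is a probabilistic Turing machine whose query states have rational coordinates.

\subsection{Cryptographic Tools}

We encrypt a message $b\in\{0,1,2\}$ under the key $\mathbf s$ as
\[
\big(\mathbf u,\ \langle\mathbf u,\mathbf s\rangle+e+b\lfloor q/3\rfloor\bmod q\big),
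\]
written as a bit string $c$. By Assumption~\ref{as:lwe}, encryptions of adaptively chosen messages are indistinguishable from encryptions of the message $2$.

Subtracting $\langle\mathbf u,\mathbf s\rangle$ from the last entry is linear modulo $q$ in the bits of $c$. Hence there is a vector $w$ with entries in $\{0,\dots,q-1\}$, determined by $\mathbf s$, such that $\langle w,c\rangle\equiv e+b\lfloor q/3\rfloor\pmod q$. Since $|e|\le q/10$, a fixed function $\mathrm{dec}:\mathbb Z\to\{0,1,2\}$ always recovers $b$ from $\langle w,c\rangle$. Let $Z$ be $q$ times the length of $c$, and put
\[
Y_a=\{y\in\{0,\dots,Z\}:\mathrm{dec}(y)=a\},\qquad a\in\cA=\{0,1\}.
\]

Assumption~\ref{as:lwe} implies that one-way functions exist. By \cite{rompel} there is then a signature scheme in which an efficient adversary, given signatures of messages of its choice, signs a new message only with negligible probability. Fix a polynomial-size NAND circuit that takes a verification key, a ciphertext and a signature, and verifies the signature.

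\subsection{The Network}

The coordinates of a state $x\in[0,1]^d$ are a \emph{tag} $t\in[0,1]^\lambda$ and one coordinate for each input and each gate of the circuit. The block of coordinates for the ciphertext is called $c$.

A \emph{slot} $i$ has its own vertex $t_i\in\{0,1\}^\lambda$, its own encryption key with vector $w_i$, and its own signature keys. Different slots have different vertices and independent keys. A \emph{check} is a pair $(\ell,E)$ of a linear function $\ell:[0,1]^d\to[0,4]$ and a nonempty set $E\subseteq\{0,1,2,3\}$. Slot $i$ has the following checks.
\begin{itemize}
\item The trivial check $(0,\{0\})$.
\item A check $(x_l,E)$ for each coordinate. For the tag, the verification key and the output gate, $E$ is the singleton given by $t_i$, by the slot's verification key, and by the value $1$, respectively. For the other coordinates, $E=\{0,1\}$.
\item A check $(x_l+x_{l'}+2x_{l''},\{2,3\})$ for each gate with inputs $l,l'$ and output $l''$. On bits, this holds exactly when the gate is computed correctly.
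\end{itemize}
Let $K$ be the number of checks in a slot, and put
\[
\viol_i(x)=\max_{(\ell,E)}\dist(\ell(x),E).
\]
This function does not depend on any secret key. A state is \emph{valid} for slot $i$ if $\viol_i(x)=0$. A valid state is a vertex that contains a correctly signed ciphertext.

If $\viol_i(x)<1/5$, then the nearest vertex $[x]$ satisfies $\|x-[x]\|_\infty\le\viol_i(x)$ and is valid. Indeed, each $\ell([x])$ is an integer within $5\,\viol_i(x)<1$ of $E$.

Let $M=20Z+10$ and define
\begin{align*}
\phi_i(x)&=10\langle w_i,c\rangle-M\|t-t_i\|_1,\\
G_{i,a}(x)&=\frac1K\sum_{(\ell,E)}\Big(1-2\,\dist\big(\phi_i(x)+\ell(x),\ 10Y_a+E\big)\Big)_+ .
\end{align*}
The function $\phi_i$ is affine on the cube because $t_i$ is a vertex. Each summand is a sum of tents centered at distinct integers, and
\[
(1-2|u|)_+=(2u+1)_+-2(2u)_++(2u-1)_+ .
\]
So $G_{i,a}$ is a two-layer ReLU network with polynomial width and weights, and its values lie in $[0,1]$. It has three further properties.
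\begin{itemize}
\item It vanishes outside $U_i=\{x:\|t-t_i\|_1<1/2\}$, because there $\phi_i+\ell\le-1$. The sets $U_i$ are disjoint.
\item At a valid state it equals $1$ if $c$ decrypts to $a$, and $0$ otherwise.
\item It is $\Lambda/2$-Lipschitz for $\|\cdot\|_\infty$, where $\Lambda=4(10Z+M\lambda+4)$.
\end{itemize}

For $x\in U_i$, put $p(x)=(1-\Lambda\viol_i(x))_+$. If $p(x)>0$, then $[x]$ is valid, and we put $\chi(x,a)=G_{i,a}([x])\in\{0,1\}$. Otherwise we put $\chi(x,a)=0$. Let $\kappa=1/(K\Lambda)$.

\begin{lemma}\label{lem:slack}
For $x\in U_i$ and $a\in\cA$ there is $\theta(x,a)\in[0,1]$ such that
\[
G_{i,a}(x)=p(x)\chi(x,a)+(1-p(x))(1-\kappa)\,\theta(x,a).
\]
\end{lemma}

\begin{proof}
Write $G=G_{i,a}(x)$ and $v=\viol_i(x)$, and let $(\ell,E)$ attain the maximum that defines $v$. Put
\[
d_0=\dist(\phi_i(x),10Y_a),\qquad d_1=\dist(\phi_i(x)+\ell(x),10Y_a+E).
\]
By the triangle inequality, $d_0+d_1\ge\dist(\ell(x),E+10\mathbb Z)=v$. If $v>0$, then $(\ell,E)$ is not the trivial check, and these two checks give
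\begin{equation}\label{eq:deficit}
G\le1-\frac{\min(1,2d_0)+\min(1,2d_1)}K\le1-\frac{\min(1,2v)}K .
\end{equation}
The final bound also holds when $v=0$.

We must show that $0\le G-p\chi\le(1-\kappa)(1-p)$. If $p=0$, then $v\ge1/\Lambda$ and \eqref{eq:de1} below is not needed: \eqref{eq:deficit} gives $G\le1-\kappa$. If $p>0$, then $1-p=\Lambda v$, and the Lipschitz bound gives
\begin{equation}\label{eq:de1}
|G-\chi|\le\Lambda v/2=(1-p)/2 .
\end{equation}
This settles the case $\chi=0$, since $\kappa\le1/2$. For $\chi=1$, \eqref{eq:de1} gives $G\ge p$, and \eqref{eq:deficit} gives $G-p\le\Lambda v-2v/K=(1-2\kappa)(1-p)$.
\end{proof}

\subsection{The MDP}

None of $d$, $K$, $\Lambda$ and $\kappa$ depends on the number of slots. Set
\[
\gamma=1-\frac{\kappa}{\lambda+1},\qquad J=\Big\lceil\frac{\lambda}{1-\gamma}\Big\rceil,
\qquad\text{so that}\qquad\gamma^{\lambda+1}\ge1-\kappa,\quad\gamma^J\le e^{-\lambda}.
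\]
We use $N=(J+1)\lambda$ slots $i=(j,h)$, with \emph{stage} $j\in\{0,\dots,J\}$ and \emph{level} $h\in\{1,\dots,\lambda\}$. We also fix two vertices of the cube, the \emph{goal} and the \emph{sink}, with two further tags $t_\star$ and $t_\circ$. For large $\lambda$ there are enough tags. The reward is $r(x)=(1-2\|t-t_\star\|_1)_+$, which vanishes on every $U_i$.

A \emph{fresh state} of a slot is the valid state obtained by encrypting a message, signing the ciphertext and evaluating the circuit. It is \emph{live} if the message is a uniform bit, and \emph{dead} if the message is $2$.

A state outside all the sets $U_i$ moves to the sink. At $x\in U_{(j,h)}$, action $a$ has one of two effects.
\begin{itemize}
\item With probability $p(x)$ it \emph{advances}. If $h<\lambda$, the next state is a fresh state of slot $(j,h+1)$, live if $\chi(x,a)=1$ and dead otherwise. If $h=\lambda$, the next state is the goal with probability $\chi(x,a)\gamma^j$, and the sink otherwise.
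\item With probability $1-p(x)$ it \emph{detours}. If $j<J$, the next state is a fresh state of slot $(j+1,1)$, live with probability $(1-\kappa)\theta(x,a)\gamma^{-h-1}$ and dead otherwise. If $j=J$, the next state is the goal with probability $(1-\kappa)\theta(x,a)\gamma^{J+\lambda-h}$, and the sink otherwise.
\end{itemize}
These probabilities are at most $1$ by the choice of $\gamma$.

Let $\mu$ be the law of a fresh live state of slot $(0,1)$. Let $\nu$ be the uniform mixture of the $2N$ laws of fresh live and dead states and the point masses at the goal and the sink. The law $\mu$ and every next-state law are mixtures of these components. Hence (ii) holds with $C=2N+2$.

Put $A_{(j,h)}=\gamma^{j+\lambda+1-h}$ and
\[
Q(x,a)=r(x)+\sum_iA_i\,G_{i,a}(x).
\]
The maximum of $Q$ over actions is $A_i$ at a live state of slot $i$, is $1$ at the goal, and is $0$ at dead states and at the sink. At $x\in U_i$, the discounted expectation of this maximum is therefore $A_i\chi(x,a)$ given an advance, and $A_i(1-\kappa)\theta(x,a)$ given a detour. By Lemma~\ref{lem:slack}, $Q$ satisfies the Bellman optimality equation on $U_i$. Outside the sets $U_i$ we have $Q=r$, and the equation holds there too.

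Hence $Q=Q^*$ and $V^*(\mu)=\gamma^\lambda\ge1/2$. This proves (i) and (iii). All rewards and transitions can be sampled efficiently given the keys.

\subsection{No Efficient Agent Succeeds}

Draw all keys at random and give the verification keys to the agent. Treat the steps of the real episode as further simulator calls, and let $n_0=\poly(\lambda)$ bound the total number of calls and samples. The episode visits valid states of stage $0$ and makes $\lambda$ advances. Its return is at most $1$ if the last advance reaches the goal, and is $0$ otherwise. We modify the experiment in polynomially many steps, each of which changes the probability of reaching the goal negligibly.

First, keep a \emph{record} of each fresh state that is issued. It contains the slot, the ciphertext, a live or dead flag, and an independent uniform bit, which is the message if the flag is live. Abort if a ciphertext is issued twice. Abort also if a query $x$ has $p(x)>0$ and the ciphertext of $[x]$ has no record in its slot. The first event is negligible because $\mathbf u$ is uniform. The second is negligible because $[x]$ would contain a forged signature.

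Each advance can now compute $\chi$ without decrypting: $\chi=1$ exactly when the record is live and its bit equals the action. We compute it this way from now on. Call a record \emph{rooted} if it has level $1$, or if it was created by an advance from a rooted record.

For $j=J,J-1,\dots,0$, make the following three changes in order.

\medskip\noindent\textbf{(a) Detours from stage $j$ no longer use $\theta$.} For $j=J$, send them all to the sink. This changes probabilities by at most $n_0e^{-\lambda}$. For $j<J$, make the new record dead in every case. After changes (a)--(c) for stage $j+1$, the flags of its rooted records have no effect on what the agent sees, so this changes nothing that is observed.

\medskip\noindent\textbf{(b) All ciphertexts of stage $j$ encrypt the message $2$.} The records are kept as before. After (a), the encryption keys of stage $j$ are used only to encrypt. A distinguisher that generates all the other keys can therefore run the experiment with encryption oracles for the slots of stage $j$. By Assumption~\ref{as:lwe}, the change is negligible.

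\medskip\noindent\textbf{(c) Advances from rooted records of slot $(j,\lambda)$ always go to the sink.} The two experiments agree until such an advance has $\chi=1$. Trace that advance back through its $\lambda$ records, one in each level. For $\chi=1$, the action used at each of them must equal its bit.

In the new experiment, the bits of the rooted records of stage $j$ influence no ciphertext, no detour and no visit to the goal. They are therefore independent of the transcript, which determines the chains of records and the actions. The probability that some chain matches in all $\lambda$ places is at most $n_02^{-\lambda}$.

\medskip
There are polynomially many changes, and the distinguishers in (b) have a common polynomial size bound. The total change is thus negligible. In the final experiment, the last advance of the real episode starts from a rooted record of stage $0$, so it never reaches the goal. This proves (iv). \qed

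\medskip
To obtain a layered instance, keep only the states whose tag is some $t_i$ or $t_\star$, together with the sink. Order the slots lexicographically and put $t_\star$ last. Every transition then increases the layer or is absorbed, $Q^*$ is a two-layer network on each layer, and the agent has fewer queries available.

\section{Proof of Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:rank}}

\begin{proof}
Rounding moves each coordinate by at most $1/B$. Also $\rho\le1/B$ and $\E\|\zeta\|_2\le\sqrt d$. Since $f$ is $L$-Lipschitz, $e_2\le2L\sqrt d/B\le\epsilon/2$.

Consider one branch $g(Wx)$ with Lipschitz constant $L_i$. Choose $U\in\RR^{k\times d}$ with orthonormal rows whose span contains the rows of $W$. Replace $W$ by $U$ and $g$ by $\xi\mapsto g(WU^\top\xi)$. The branch is unchanged, and now $g$ is $L_i$-Lipschitz and $W$ has orthonormal rows. The smoothed branch is $g_\rho(Wx)$, where $g_\rho(\xi)=\E g(\xi+\rho\zeta')$ and $\zeta'$ is standard Gaussian in $\RR^k$.

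Let $\mathrm{He}_D$ be the Hermite polynomial of degree $D$, whose second moment under the standard Gaussian is $D!$. For a unit vector $e$, Gaussian integration by parts gives
\[
|\partial_e^{D+1}g_\rho(\xi)|=\rho^{-D}\Big|\E\big[\partial_eg(\xi+\rho\zeta')\,\mathrm{He}_D(\langle e,\zeta'\rangle)\big]\Big|\le L_i\rho^{-D}\sqrt{D!}\,.
\]

Fix $j$ and split the columns of $W$, so that $W(p,s)=W'p+W''s$. Each coordinate of $W'p$ has magnitude at most $\sqrt d$. Round each to the nearest multiple of $\rho/\sqrt k$, and call the result $\xi(p)$. Then $\|W'p-\xi(p)\|_2\le\rho/2$, and $\xi(p)$ takes at most $(2\sqrt{dk}/\rho+2)^k\le(5dBD)^k$ values. Taylor's theorem gives
\[
\Big|g_\rho(W'p+W''s)-\sum_{\xi}\sum_{|\mathbf a|\le D}\Big(\mathbf 1[\xi=\xi(p)]\,(W'p-\xi)^{\mathbf a}\Big)\frac{\partial^{\mathbf a}g_\rho(\xi+W''s)}{\mathbf a!}\Big|
\le\frac{(\rho/2)^{D+1}L_i\sqrt{D!}}{(D+1)!\,\rho^{D}}\le L_i2^{-D},
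\]
where $\xi$ ranges over those values and $\mathbf a$ over multi-indices. Each term is a function of $p$ times a function of $s$. There are at most $(5dBD)^k(D+1)^k\le(10dBD^2)^k$ terms.

Summing over the branches gives at most $R^2$ terms, with total error at most $L2^{-D}\le\eta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:table}}

\begin{proof}
Condition on the anchors and fix a table point $y$. Every coordinate of $y$ is at least $1/B$ away from $0$ and $1$. For a standard Gaussian $\zeta_1$ and $u\ge0$, we have $\E\max(|\zeta_1|-u,0)\le e^{-u^2/2}$. Therefore
\[
\E\|\Pi(y+\rho\zeta)-(y+\rho\zeta)\|_2\le d\rho\,e^{-1/(2B^2\rho^2)}=d\rho\,e^{-D}.
\]
The mean of each answer is thus within $e_1+dL2^{-D}\le2\eta$ of $F(y)$.

The $n'$ answers are independent and lie in $[0,H]$. By Hoeffding's inequality, their average is within $\eta$ of its mean, except with probability $2e^{-2n'\eta^2/H^2}\le\delta/(2dBn^2)$. Rounding adds at most $\eta/2$. A union bound over the at most $dBn^2$ table points completes the proof.
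\end{proof}

\subsection{Proof of Lemma \ref{lem:span}}

\begin{proof}
Let $w_0,\dots,w_n\in\RR^{R^2}$. Call an index $l$ \emph{exceptional} if $w_l$ is not a combination of the other vectors with coefficients of $\ell_1$ norm at most $R$. If all the vectors vanish, no index is exceptional. Otherwise apply Lemma~\ref{lem:kw} in their span. For every $l$,
\[
w_l=\sum_ip_i\,(w_i^\top G^{-1}w_l)\,w_i,\qquad
\sum_ip_i|w_i^\top G^{-1}w_l|\le\big(w_l^\top G^{-1}w_l\big)^{1/2}\le R,
\]
by the Cauchy--Schwarz inequality. So only indices in the support of $p$ can be exceptional, and there are at most $R^4$ of them. If the vectors are independent and identically distributed, symmetry shows that index $0$ is exceptional with probability at most $R^4/(n+1)$.

The maps $u_j$ and $v_j$ depend only on $f$ and the parameters \eqref{eq:par}, and the points $\bar x,z^1,\dots,z^n$ are independent and identically distributed. Apply the bound to their images under each of the $2d$ maps. The point $\bar x$ fails to be spanned with probability at most $2dR^4/(n+1)\le\delta/2$.
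\end{proof}

\subsection{Proof of Lemma \ref{lem:lp}}

\begin{proof}
Since $x$ is spanned and $1+R\le2R$, Lemma~\ref{lem:rank} gives, for $1\le j\le d$,
\begin{align}
\Big|F(x_{\le j},s)-\sum_i\alpha_{j,i}F(z^i_{\le j},s)\Big|&\le2R\eta\qquad\text{for all }s\in\Sigma^{d-j},\label{eq:pre}\\
\Big|F(p,x_{>j})-\sum_l\beta_{j,l}F(p,z^l_{>j})\Big|&\le2R\eta\qquad\text{for all }p\in\Sigma^{j}.\label{eq:suf}
\end{align}
Inequality \eqref{eq:pre} also holds for $j=0$, with $\alpha_0=c_0$.

To prove feasibility, take $c_j=\alpha_j$. Replacing $\hat F$ by $F$ changes each of the two sums in \eqref{eq:lp} by at most $4R\eta$. By \eqref{eq:pre} at $j-1$ and at $j$, both resulting sums are within $2R\eta$ of $F(x_{\le j},z^l_{>j})$. The original sums therefore differ by at most $12R\eta$.

Now let $c$ be any solution of \eqref{eq:lp}, and define
\[
\Gamma_j(s)=\sum_ic_{j-1,i}F(z^i_{<j},x_j,s)-\sum_ic_{j,i}F(z^i_{\le j},s),\qquad s\in\Sigma^{d-j}.
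\]
The constraints and the bound $e_3\le4\eta$ give $|\Gamma_j(z^l_{>j})|\le20R\eta$ for all $l$. The function $\Gamma_j$ is a combination of functions $F(p,\cdot)$ with coefficients of $\ell_1$ norm at most $2R$. Hence \eqref{eq:suf} gives
\[
|\Gamma_j(x_{>j})|\le\sum_l|\beta_{j,l}|\,|\Gamma_j(z^l_{>j})|+4R^2\eta\le24R^2\eta .
\]
Put $S_j=\sum_ic_{j,i}F(z^i_{\le j},x_{>j})$. Then $S_0=F(x)$, $S_d=\sum_ic_{d,i}F(z^i)$ and $S_{j-1}-S_j=\Gamma_j(x_{>j})$. Summing over $j$, and replacing $F$ by $\hat F$ in $S_d$, we obtain
\[
e_4(x)\le24dR^2\eta+4R\eta\le28dR^2\eta=\epsilon/4 .\qedhere
\]
\end{proof}

\end{document}
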